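# Conditioning of Weighted Collective Excitation: Exponential Lower Bounds, a Sharp Threshold, and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cumulative and hybrid excitation conditions shrink a mosaic Hankel matrix by replacing the recorded signals with weighted sums. This paper determines how many sums are needed to keep the matrix polynomially conditioned. For every order $L\ge3$ and length $T\ge 2L-2$, we construct $m$-channel signals whose mosaic matrix has condition number at most $35$, while any $2m-1$ sums, with any weights, have condition number at least $2^{L-3}$. Conversely, for arbitrary $m$-channel signals of common length $T\ge(m+1)^2L$, we show that $2m$ sums with Gaussian weights have, with high probability, a condition number polynomial in $L$ and in the mosaic condition number. The polynomial depends on $m$, but not on the number or length of the signals. No fixed number of sums avoids a polynomial loss. The threshold $2m$ extends to noise-free trajectories of controllable systems with $m$ inputs, where the bound also involves the system order and a controllability constant.

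## 1 Introduction

The persistently exciting (PE) condition of Willems et al. (2005) underlies much of identification and data-driven control (De Persis and Tesi, 2020). When several experiments are available, their Hankel matrices can be placed side by side (van Waarde et al., 2020). This mosaic matrix grows with the number of experiments. Cao and Wang (2025) therefore supplemented the mosaic collectively persistently exciting (MCPE) condition with a cumulative condition (CCPE), which uses one weighted sum of the signals, and a hybrid condition (HCPE), which sums some signals and keeps the others. They relate the three conditions by rank tests, observe numerically that the weights affect accuracy, and leave the optimal design of weights open.

Robustness depends on singular values as well as rank (Coulson et al., 2023). A singular value decomposition compresses the data without loss of conditioning (Zhang et al., 2022), but it requires the data in advance and discards the Hankel structure. Weighted sums remain trajectories and can be accumulated as experiments arrive. It is therefore useful to know how well the best weights can perform.

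The closest results known to us do not settle this. Zanello (2005) bounds the rank of generic combinations of catalecticant matrices, which include scalar Hankel matrices, but gives no singular value estimates. Nie (2021) bounds the smallest singular value of a Gaussian combination $M$ of fixed matrices, assuming that $v^\top Mw$ is anti-concentrated for all unit vectors $v,w$. A well-conditioned mosaic matrix does not imply this assumption. Nie's bound for sums of independent Gram matrices needs a number of summands proportional to the dimension. The same paper exhibits a random Hankel matrix that is exponentially ill-conditioned, but other weights repair that example (see Example 1).

For $m$-channel signals of length $T$ and excitation order $L$, the contributions are as follows.

- We construct data with bounded mosaic condition number for which **every** choice of at most $2m-1$ sums is exponentially ill-conditioned, for any $T\ge2L-2$. This covers all cumulative and nontrivial hybrid matrices of those data.
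- We prove that $2m$ sums, with weights drawn without seeing the data, have polynomial condition number when $m$ is fixed and $T\ge(m+1)^2L$. We also show that any fixed number of sums can lose a power of $L$.
- We transfer the threshold to input-state data of controllable systems. It is twice the number of inputs, whatever the number of states.

Section 2 states the problem. Section 3 proves the lower bounds, and Section 4 gives the weight design. Section 5 treats linear systems, and Section 6 concludes. The main analytic estimate is proved in the Appendix.

## 2 Preliminaries

### 2.1 Notation

The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$. We write $\langle v,w\rangle=\sum v_i\bar w_i$, and $e_i$ is a coordinate vector. For a scalar or matrix Laurent series $P$, $|P|_1$ is the sum of the absolute values of all coefficients of all entries. This norm is submultiplicative.

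We put $\nu=(m+1)^2$. The symbols $C,C_0,C_1,\dots$ denote positive constants depending only on $m$, and $c$ denotes an absolute positive constant. Both $C$ and $c$ may change between occurrences.

The vector $z^{[a,b]}$ stacks $z(a),\dots,z(b)$. For a signal of length $T$, the block Hankel matrix $H_L(z)$ has blocks $z(k+t)$, where $0\le k<L$ and $0\le t<N:=T-L+1$.

### 2.2 Weighted Data Matrices

**Definition 1.** Let $\{z_i^{[0,T-1]}\}_{i=1}^p$ be real signals, not all zero, and let $\alpha\in\mathbb R^{p\times q}$. Set $w_j=\sum_i\alpha_{ij}z_i$ and
$$H=[H_L(z_1)\ \cdots\ H_L(z_p)],\qquad H(\alpha)=[H_L(w_1)\ \cdots\ H_L(w_q)].$$
With $r=\operatorname{rank}H$, define
$$\kappa=\frac{\sigma_1(H)}{\sigma_r(H)},\qquad \kappa(\alpha)=\frac{\sigma_1(H(\alpha))}{\sigma_r(H(\alpha))},$$
where $\kappa(\alpha)=\infty$ if $\operatorname{rank}H(\alpha)<r$.

Since $\operatorname{im}H(\alpha)\subseteq\operatorname{im}H$, a finite $\kappa(\alpha)$ means that the two images coincide.

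The three matrices of Cao and Wang (2025) are special cases of $H(\alpha)$. The mosaic matrix has diagonal $\alpha$. The cumulative matrix has $q=1$. The hybrid matrix that sums $\bar p$ signals has $q=p-\bar p+1$. Their three conditions ask for full row rank when the weights are nonzero. Definition 1 also allows a signal to enter several sums.

**Example 1** (cf. Nie, 2021, Section 1.2). Let $L\ge2$ and $T=2L-1$, and let $z_1,z_2$ be unit impulses at times $L-1$ and $L$. After its columns are reversed, the cumulative matrix is bidiagonal. The weights $(1,2)$ give $\kappa(\alpha)\ge2^{L-1}$, whereas $(2,1)$ give $\kappa(\alpha)\le3$.

This suggests three questions. Can good weights always be found when $\kappa$ is small? If not, how many sums are needed? Can their weights be chosen in advance?

## 3 Lower Bounds for Arbitrary Weights

### 3.1 Exponential Loss with Fewer than $2m$ Sums

**Theorem 1.** *Let $m\ge1$, $L\ge3$ and $T\ge2L-2$. There are $2m$ signals of length $T$ in $\mathbb R^m$ such that:*

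*1) they are MCPE of order $L$, with $\kappa\le35$;*

*2) $\kappa(\alpha)\ge2^{L-3}$ for every $q\le2m-1$ and every $\alpha\in\mathbb R^{2m\times q}$.*

**Proof.** Consider the Catalan series
$$\theta(s)=\frac{2-\sqrt{4-s^2}}{s}=\sum_{k\ge0}\frac1{k+1}\binom{2k}{k}\Big(\frac s4\Big)^{2k+1}=\sum_{j\ge1}\theta_js^j .$$
It satisfies $\theta+1/\theta=4/s$, $\theta_1=1/4$ and $0\le\theta_j\le2^{-j-1}$. Put
$$\zeta_a=1,\qquad \zeta_b=\frac{\theta}{4}-\frac1s=-\frac1{4\theta}.$$
Then $|\zeta_b|_1\le9/8$. For $0\le t<T$, let $z_a(t)$ and $z_b(t)$ be the coefficients of $s^{t-L+2}$ in $\zeta_a$ and $\zeta_b$. The required signals are $e_iz_a$ and $e_iz_b$, $i=1,\dots,m$.

Identify $g(s)=\sum_{k<L}g_ks^k$ with the row $[g_{L-1}\ \cdots\ g_0]$. Write $[\psi]$ for the row of coefficients of $s,\dots,s^N$ in a series $\psi$. Then $gH_L(z_a)=[g\zeta_a]$ and $gH_L(z_b)=[g\zeta_b]$.

1). Up to permutations, $H$ is block diagonal with $m$ equal blocks, so we may take $m=1$. Since $N\ge L-1$, the row $[g\zeta_a]$ contains $g_1,\dots,g_{L-1}$. The first entry of $[g\zeta_b]$ is $g_0/16-g_2$. Thus $g_0^2\le512|gH|^2$, and so $|g|^2\le513|gH|^2$. Also $|gH|^2\le(1+81/64)|g|^2$. Hence $H$ has full row rank and $\kappa\le35$.

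2). Assume $\alpha\ne0$. The construction gives
$$[\theta\zeta_a]=[4\zeta_b]=[\theta],\qquad [\theta\zeta_b]=[4\zeta_a]=0. \tag{1}$$
Let $\alpha_a,\alpha_b\in\mathbb R^{m\times q}$ hold the weights of the two kinds of signals. Since $q<2m$, there is a unit vector $(\lambda_a,\lambda_b)\in\mathbb R^{2m}$ with $\lambda_a^\top\alpha_a+\lambda_b^\top\alpha_b=0$. By (1), applying $\lambda_{a,i}\theta+4\lambda_{b,i}$ to channel $i$ and adding over $i$ annihilates all $q$ sums.

Let $f\in\mathbb R^{1\times mL}$ be obtained by truncating these series to degree $L-1$. Its coefficients of degree zero and one give $|f|\ge1/4$. The discarded tail $\tau$ of $\theta$ has $|\tau|_1\le2^{-L}$, and
$$fH_L(w_j)=-\big[\tau\big((\lambda_a^\top\alpha_a)_j\,\zeta_a+(\lambda_a^\top\alpha_b)_j\,\zeta_b\big)\big].$$
The coefficient sequences of $\zeta_a$ and $\zeta_b$ are orthogonal and have norm at most $9/8$. Young's convolution inequality therefore gives $|fH(\alpha)|\le2^{1-L}\|\alpha\|$. Consequently $\sigma_{mL}(H(\alpha))\le2^{3-L}\|\alpha\|$.

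The samples of the sums at times $L-2$ and $L-3$ are $\alpha_a$ and $-\alpha_b$. Together they form a submatrix of $H(\alpha)$, so $\sigma_1(H(\alpha))\ge\|\alpha\|$. ∎

**Remark 1.** Rank tests do not detect this loss. The number $4^{k+1}\theta_{k+1}$ is the $k$-th moment of the semicircle law, so $[\theta_{j+k+1}]_{j,k=0}^{L-1}$ is positive definite. For $T\ge3L-2$, this matrix times $\alpha_2/4$ is a submatrix of $H_L(\alpha_1z_a+\alpha_2z_b)$. Thus for $m=1$ the pair is CCPE for all nonzero weights, although at $L=30$ every choice of weights has condition number above $10^8$.

### 3.2 Polynomial Loss with Any Fixed Number of Sums

The next bound follows from a standard covering argument.

**Theorem 2.** *Let $m,q\ge1$, $L>2\cdot3^{q+1}$ and $T\ge2L-1$. There are MCPE signals of length $T$ in $\mathbb R^m$ with $\kappa\le\sqrt2$ such that every $\alpha$ with $q$ columns satisfies*
$$\kappa(\alpha)\ge\tfrac13(L/2)^{1/(q+1)}-1 .$$

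**Proof.** Define $\epsilon\in(0,1)$ by $(1+2/\epsilon)^{q+1}=L/2$. By the volume bound, the unit sphere of $\mathbb R^{q+1}$ has an $\epsilon$-net with at most $L/2$ points. List them, with repetitions, as $v_0,\dots,v_{\lfloor L/2\rfloor}$, and set $v_{L-k}=v_k$. Then
$$y(t)=\frac1L\sum_{k=0}^{L-1}v_k\exp(2\pi\mathrm i kt/L)$$
is real. Take the signals $e_iy_j$, where $1\le i\le m$ and $1\le j\le q+1$.

For $a\in\mathbb R^{q+1}$, any $L$ consecutive columns of $H_L(a^\top y)$ have row Gram matrix $\mathcal F\operatorname{diag}((a^\top v_k)^2)\mathcal F^*$, where $\mathcal F$ is the unitary Fourier matrix. The Gram matrix of all $N$ columns lies between $\lfloor N/L\rfloor$ and $\lceil N/L\rceil$ times this matrix. Since $|v_k|=1$, the signals are MCPE with $\kappa\le\sqrt2$.

Given $\alpha\neq0$, choose a channel whose weight block $\beta\in\mathbb R^{(q+1)\times q}$ is nonzero. Since $\beta^\top$ has a nontrivial kernel,
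$$\min_k|\beta^\top v_k|\le\epsilon\|\beta\|,\qquad \max_k|\beta^\top v_k|\ge(1-\epsilon)\|\beta\|.$$
The rows of this channel give $\kappa(\alpha)\ge(1-\epsilon)/(\sqrt2\,\epsilon)$, which implies the claim. ∎

## 4 Weight Design with $2m$ Sums

In this section, we show that the number $2m-1$ in Theorem 1 cannot be increased.

***Weight design:*** Draw $\alpha\in\mathbb R^{p\times2m}$ with independent standard Gaussian entries.

**Theorem 3.** *Let $L\ge2$, $T\ge(m+1)^2L$ and $\eta\in(0,1)$. For any signals $\{z_i^{[0,T-1]}\}_{i=1}^p$ in $\mathbb R^m$, not all zero, the design satisfies*
$$\kappa(\alpha)\le\big(CL\kappa/\eta\big)^{c(m+1)^2}$$
*with probability at least $1-\eta$. Here $C$ depends only on $m$, and $c$ is absolute.*

The proof rests on the following lemma. Its parameter $n$ is zero for Theorem 3 and will be the system order in Section 5.

**Lemma 1.** *Let $n\ge0$, $L\ge1$, $L+n\ge2$, $T_0=\nu(L+n)$ and $d\le T_0$. Let $\tilde z_1,\dots,\tilde z_p$ be signals of length $T_0+2n$ in $\mathbb R^d$, with total energy $\mathcal E=\sum_{i,t}|\tilde z_i(t)|^2$. Suppose that*
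$$Z(s)=\sum_t[\tilde z_1(t)\ \cdots\ \tilde z_p(t)]\,s^t$$
*has rank at most $m$ for all $s\in\mathbb C$. Form $H$ and $H(\alpha)$ from the segments $\tilde z_i^{[n,n+T_0-1]}$, using the design above.*

*Then for each $\varepsilon\in(0,1)$ there is a random variable $Y\ge0$ with $\mathbb EY\le CT_0^c\,\varepsilon^{1/(8\nu)}\mathcal E$ such that, for all unit row vectors $g$,*
$$|gH|^2\le Y+\frac{L}{2\varepsilon^2}|gH(\alpha)|^2. \tag{2}$$

**Proof.** See Appendix B. ∎

**Proof of Theorem 3.** For later use we keep three parameters, which here are $n=0$, $d=m$ and $\Gamma=1$.

Cover the $N$ column positions by intervals of length $T_0-L+1$, using each position once or twice. Each interval corresponds to a family of segments of length $T_0$, to which Lemma 1 applies. Every sample of a segment occurs in its Hankel matrix, so the energies of these families satisfy
$$\sum\mathcal E\le6\Gamma^2\|H\|_F^2\le6\Gamma^2dL\|H\|^2. \tag{3}$$
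Adding (2) over the intervals gives, for all unit $g$,
$$|gH|^2\le Y+L\varepsilon^{-2}|gH(\alpha)|^2,\qquad \mathbb EY\le CT_0^c\Gamma^2\varepsilon^{1/(8\nu)}\|H\|^2,$$
where we may assume $C\ge1$.

Put $\sigma=\sigma_r(H)$ and $\varepsilon=\big(\eta/(4CT_0^c\Gamma^2\kappa^2)\big)^{8\nu}$. By Markov's inequality, $Y\le\sigma^2/2$ with probability at least $1-\eta/2$. In that case $|gH(\alpha)|^2\ge\varepsilon^2\sigma^2/(2L)$ for every unit $g$ with $g^\top\in\operatorname{im}H$.

Moreover, $\mathbb E\|H(\alpha)\|_F^2=2m\|H\|_F^2$. Hence $\|H(\alpha)\|^2\le4mdL\|H\|^2/\eta$ with probability at least $1-\eta/2$. When both events occur,
$$\kappa(\alpha)\le\frac{L\kappa\sqrt{8md}}{\varepsilon\sqrt\eta}\le\big(C(L+n)\Gamma\kappa/\eta\big)^{c\nu}. \tag{4}$$
This proves the theorem. ∎

**Remark 2.** For fixed $m$, bounded $\kappa$ and $T\ge(m+1)^2L$, Theorems 1–3 describe the worst case under optimal weights. It is at least exponential in $L$ for $q\le2m-1$. It lies between two positive powers of $L$ for each fixed $q\ge2m$, since additional sums may be given zero weights. The lower bounds allow weights that depend on the data, while the upper bound does not need them.

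**Remark 3.** The proof of Lemma 1 takes a filter that nearly annihilates the sums and differentiates it with respect to the weights. This is a quantitative form of the first-order argument of Flanders (1962). The response of the filter to an original signal then appears as an approximate eigenvalue of a $(2m+1)\times2m$ polynomial matrix, at which the rank drops to $m$.

If the top row is nonzero, at most one such eigenvalue exists. Indeed, two row spaces of dimension at most $m$ that share a nonzero vector cannot span $\mathbb C^{2m}$. This is where the number $2m$ enters.

We turn this uniqueness into approximate analyticity by a $\bar\partial$ estimate. Such estimates are classical for ideals of bounded analytic functions (Garnett, 1981, Ch. VIII; Bourgain, 1985). The square root in Theorem 1 is in the spirit of Bourgain's counterexample on closures of such ideals.

## 5 Application to Linear Systems

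### 5.1 Input-State Data

Consider the controllable system
$$x(k+1)=Ax(k)+Bu(k),\qquad x(k)\in\mathbb R^n,\quad u(k)\in\mathbb R^m,\quad n\ge1, \tag{5}$$
and write $z=(x,u)$. Let $\Gamma\ge1$ be such that every $v\in\mathbb R^{n+m}$ equals $z(0)$ for some trajectory on $\mathbb Z$ that vanishes outside $[-n,n]$ and has $\ell^2$ norm at most $\Gamma|v|$. Such a constant exists because any state can be reached from zero, and driven to zero, in $n$ steps.

**Theorem 4.** *Let $L\ge1$, $T\ge(m+1)^2(L+n)$ and $\eta\in(0,1)$. For any trajectories $\{z_i^{[0,T-1]}\}_{i=1}^p$ of (5), not all zero, $2m$ Gaussian sums satisfy*
$$\kappa(\alpha)\le\big(C(L+n)\Gamma\kappa/\eta\big)^{c(m+1)^2}$$
*with probability at least $1-\eta$.*

**Proof.** Take a segment of length $T_0$. Use the definition of $\Gamma$ to attach a past to its first sample and a future to its last sample. This produces a trajectory on $\mathbb Z$ supported on $T_0+2n$ consecutive times, and multiplies the energy by at most $1+2\Gamma^2\le3\Gamma^2$. Hence (3) holds for the extended segments, with $d=n+m\le T_0$.

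The transforms of the extended segments satisfy $[\,I-sA\ \ {-sB}\,]Z(s)=0$. Thus $\operatorname{rank}Z(s)\le m$ for all but finitely many $s$, and therefore for all $s$. Lemma 1 applies, and the proof of Theorem 3 gives (4). ∎

If the inputs are MCPE of order $L+n$, then $\operatorname{im}H$ is the space of all length-$L$ trajectories (van Waarde et al., 2020). Theorem 4 then represents this space by $2m$ summed trajectories, with a bound on the condition number.

### 5.2 An Illustrative Example

The number $2m$ is also optimal in Theorem 4. Let $n=m\ell$ with $\ell\ge2$, and consider the shift register
$$x(k)=y^{[k,k+\ell-1]},\qquad u(k)=y(k+\ell).$$
Extending $y$ by zeros shows that $\Gamma=\sqrt{\ell+1}$ is admissible. For $T\ge2L+\ell-2$, let $y$ range over the signals of Theorem 1 with order $L+\ell$ and length $T+\ell$.

The matrix $H_L(z)$ consists of the rows of $H_{L+\ell}(y)$, each occurring between $1$ and $L$ times. Therefore $\kappa\le35\sqrt L$, while
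$$\kappa(\alpha)\ge2^{L+n/m-3}/\sqrt L\qquad\text{whenever }q\le2m-1 .$$

For $L=1$, $H(\alpha)$ is the regressor matrix in least-squares identification of $[A\ B]$. If it has full row rank, a perturbation of the successor-state data of norm $\tau\|H(\alpha)\|$ can change the estimate by $\tau\kappa(\alpha)$. This amplification factor is at most $35$ for the mosaic data, and at least $2^{n/m-2}$ for any $2m-1$ sums.

## 6 Conclusion

No choice of weights makes the cumulative or hybrid condition a numerically reliable substitute for the mosaic condition on all data. For $m$-channel signals of length at least $(m+1)^2L$, exactly $2m$ sums are needed to guarantee a condition number polynomial in $L$ and $\kappa$, and Gaussian weights attain this number.

The exponent $c(m+1)^2$ and the length $(m+1)^2L$ are not claimed to be optimal, and the upper bound is too large to serve as a numerical estimate. Determining their best values remains open.

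## Appendix

### A. Three Auxiliary Lemmas

Let $\mathcal M$ be the space of complex $(2m+1)\times2m$ matrices, with rows numbered $0,\dots,2m$. Write $K_0$ for row $0$ of $K$. Define
$$J=\begin{bmatrix}0\\ I_{2m}\end{bmatrix},\qquad \Delta(K)=\min_{a\in\mathbb C}\sigma_{m+1}(K-aJ).$$
The minimum exists because $\sigma_{m+1}(K-aJ)\ge|a|-\|K\|$.

**Lemma 2.** *There is a vector $\Phi$ of homogeneous polynomials of degree $\nu$ on $\mathcal M$ such that*
$$C^{-1}\Delta(K)^\nu\le|\Phi(K)|\le C\|K\|^{\nu-1}\Delta(K).$$

**Proof.** Let $\Psi(K,a)$ be the vector of all minors of order $m+1$ of $K-aJ$. Let $a_1,\dots,a_{m+1}$ be the eigenvalues of the submatrix of $K$ with rows and columns $1,\dots,m+1$. Define $\Phi(K)$ as the coefficient vector of the form
$$t\mapsto\prod_{k=1}^{m+1}t^\top\Psi(K,a_k).$$
By symmetry in the $a_k$, its entries are polynomials in $K$. They are homogeneous of degree $\nu$.

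By compactness, the norm of a product of $m+1$ linear forms is at least $C^{-1}$ times the product of their norms. Since $|\Psi(K,a)|\ge\Delta(K)^{m+1}$ for every $a$, the lower bound follows.

If $\operatorname{rank}(K-aJ)\le m$, then $a$ is one of the $a_k$ and $\Psi(K,a)=0$. Thus $\Phi$ vanishes wherever $\Delta$ does. Every $K$ lies at distance $\Delta(K)\le\|K\|$ from such a point, so the mean value inequality gives the upper bound. ∎

The next lemma gives a smooth formula for the approximate eigenvalue $a$. For $\delta>0$, put
$$R(K)=\delta+\frac{\delta\|K\|}{|K_0|+\delta}.$$

**Lemma 3.** *For each $\delta>0$ there are vector polynomials $G,\hat G$ on $\mathcal M$ such that:*

*1) $\deg G\le m$ and $1\le|G(K)|\le C(1+\|K\|/\delta)^m$;*

*2) the function $\mu=\langle\hat G,G\rangle/|G|^2$ satisfies $\mu(\omega K)=\omega\mu(K)$ for $|\omega|=1$;*

*3) if $\sigma_{m+1}(K-aJ)\le\delta$, then $|\hat G(K)-aG(K)|\le CR(K)|G(K)|$, and hence $|\mu(K)-a|\le CR(K)$.*

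**Proof.** *Construction.* For $0\le k\le m$, a frame of order $k$ is a pair $(U,V)$ of complex matrices with $k+1$ columns and $U^\top JV=\operatorname{diag}(0,\dots,0,1)$. Let $g(K)$ be the leading $k\times k$ minor of $U^\top KV$, with $g=1$ for $k=0$. Let $\hat g(K)=\det(U^\top KV)$. Then
$$g(K-aJ)=g(K),\qquad \hat g(K-aJ)=\hat g(K)-ag(K). \tag{6}$$

For each $k$, fix finitely many frames, independently of $\delta$, whose polynomials $g$ form a basis of the span of all $g$ of order $k$. Let $G$ and $\hat G$ list $\delta^{-k}g$ and $\delta^{-k}\hat g$ over these frames and all $k$. Properties 1) and 2) follow, since $g$ and $\hat g$ are homogeneous of degrees $k$ and $k+1$. By the basis property, every frame of order $k$ whose norm is bounded in terms of $m$ satisfies
$$\delta^{-k}|g(K)|\le C|G(K)|. \tag{7}$$

We also need a completion rule. Suppose that $U,V$ have $k$ columns, that $U^\top JV=0$, and that $\operatorname{rank}(J^\top U)+\operatorname{rank}V<2m$. There is then a unit vector $v$ with $U^\top Jv=0$ and $V^*v=0$. Appending $J\bar v$ to $U$ and $v$ to $V$ gives a frame of order $k$.

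*Upper estimate.* Let $M=K-aJ$ have singular values $s_i$, with $s_{m+1}\le\delta$. Put $\Pi=\prod_{i\le m}\max(1,s_i/\delta)$. For each fixed frame, $|\hat g(M)|\le Cs_1\cdots s_{k+1}\le C\delta^{k+1}\Pi$. By (6),
$$|\hat G(K)-aG(K)|\le C\delta\Pi. \tag{8}$$

*Lower estimate.* Write $M=P\Sigma Q^\top+M'$, where $\Sigma=\operatorname{diag}(s_1,\dots,s_m)$, the matrices $P,Q$ have orthonormal columns, and $\|M'\|\le\delta$. We claim that there are $U_*,V_*$ with $m$ columns and norm at most $C$ such that
$$U_*^\top P=I,\qquad Q^\top V_*=I,\qquad U_*^\top JV_*=0 .$$

The subspaces $\ker Q^\top$ and $\{v:Jv\in\operatorname{im}P\}$ of $\mathbb C^{2m}$ have dimension at most $m$. A generic $V_0\in\mathbb C^{2m\times m}$ therefore makes $Q^\top V_0$ invertible and gives $[P\ \ JV_0]$ full column rank. Take
$$V_*=V_0(Q^\top V_0)^{-1},\qquad U_*^\top=[I\ \ 0]\,[P\ \ JV_*]^\dagger .$$
For fixed $V_0$, these expressions are continuous near $(P,Q)$. The pairs $(P,Q)$ form a compact set, which proves the claim.

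Put $X=U_*^\top MV_*$. Then $\|X-\Sigma\|\le C_1\delta$ for some $C_1\ge1$. Let $l$ be the number of $i\le m$ with $s_i>2C_1\delta$. For $k\le l$, the leading $k\times k$ minor of $X$ has modulus at least $2^{-k}s_1\cdots s_k$.

If $l<m$, complete the first $l$ columns of $U_*,V_*$ to a frame. By (6) and (7), $|G(K)|\ge\Pi/C$. Together with (8), this proves 3).

If $l=m$, the first $m-1$ columns give in the same way
$$|G(K)|\ge\frac{\Pi\delta}{Cs_1}. \tag{9}$$
Next replace the $i$-th column of $U_*$ by $e_0$. Since $J^\top e_0=0$, the completion rule gives a frame of order $m$. By Cramer's rule, this frame has $g(K)=\beta_i\det X$, where $\beta=K_0V_*X^{-1}$.

The row $K_0=e_0^\top M$ is within $\delta$ of $e_0^\top P\Sigma Q^\top$, and multiplication by $V_*$ preserves the norm of the latter row. Hence $|K_0V_*|\ge|K_0|-C_2\delta$. Also $\|X\|\le2s_1$. Choosing the largest $|\beta_i|$ yields
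$$|G(K)|\ge\frac{\Pi\,(|K_0|-C_2\delta)}{Cs_1}.$$
Combining this with (9) gives $|G(K)|\ge\Pi(|K_0|+\delta)/(Cs_1)$. Finally, $|a|\le\|K\|+\delta$, so $s_1\le2\|K\|+\delta$. Now (8) proves 3). ∎

**Lemma 4.** *Let $K(\xi)$ be an $\mathcal M$-valued polynomial of degree at most $D$, where $D\ge1$. Suppose that $\|K(\xi)\|\le\Lambda$ and $\Delta(K(\xi))\le\delta$ for $|\xi|\le1$. Let $\varphi_-$ be the part with negative indices of the Fourier series of $\varphi=\mu\circ K$ on the unit circle. Put $\rho=(1+\Lambda/\delta)^{-m-1}$. Then, for $|\omega|=1$,*
$$|\varphi_-(\omega)|\le CD\delta+C\sqrt D\left(\int_{|\xi|\le1,\ |\xi-\omega|\ge\rho}\frac{R(K(\xi))^2}{|\xi-\omega|^2}\,dA\right)^{1/2},$$
*where $dA$ is area measure.*

**Proof.** Put $v=G\circ K$ and $\hat v=\hat G\circ K$. The function $\varphi$ is smooth, and differentiation gives
$$\bar\partial\varphi=\frac{\langle\hat v-\varphi v,\,v'\rangle}{|v|^2}.$$
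The vector $\hat v-\varphi v$ is the component of $\hat v$ orthogonal to $v$. By Lemma 3, its norm is at most $CR(K)|v|$ in the disc. Therefore $|\bar\partial\varphi|\le CR(K)S$, where $S\ge0$ is defined by
$$S^2=\frac{|v|^2|v'|^2-|\langle v',v\rangle|^2}{|v|^4}=\partial\bar\partial\log|v|^2 .$$
The divergence theorem on large discs gives the classical area identity $\int_{\mathbb C}S^2\,dA=\pi\deg v\le\pi mD$.

By Green's formula, for $k\ge0$ the Fourier coefficient of $\varphi$ with index $-k-1$ is $\pi^{-1}\int_{|\xi|\le1}\xi^k\,\bar\partial\varphi\,dA$. Summing for $|\omega|>1$ and letting $|\omega|\to1$ gives
$$\varphi_-(\omega)=\frac1\pi\int_{|\xi|\le1}\frac{\bar\partial\varphi(\xi)}{\omega-\xi}\,dA .$$

On $|\xi-\omega|\ge\rho$, apply the Cauchy–Schwarz inequality and the area identity. On the remaining set, use $R\le\delta+\Lambda$ and Bernstein's inequality, which gives $S\le|v'|\le CD(1+\Lambda/\delta)^m$. The integral of $|\xi-\omega|^{-1}$ over that set is at most $2\pi\rho$, so it contributes at most $CD\delta$. ∎

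### B. Proof of Lemma 1

Write $X\lesssim X'$ for $X\le CT_0^cX'$. The case $\mathcal E=0$ is trivial, so by scaling assume $\mathcal E=1$. An orthogonal recombination of the signals preserves the hypotheses, the matrix $HH^\top$ and the law of the weights. After making one and discarding zero signals, we may assume $p\le d(T_0+2n)\lesssim1$.

Set $\gamma=\varepsilon^{1/(8\nu)}$ and
$$F=\varepsilon^2\big(\varepsilon^2I+H(\alpha)H(\alpha)^\top\big)^{-1}.$$
The singular value decomposition gives
$$\|F\|\le1,\qquad \|FH(\alpha)\|\le\varepsilon/2,\qquad |g(I-F)|\le|gH(\alpha)|/(2\varepsilon).$$
Since $\|H\|^2\le L$, inequality (2) holds with $Y=2\|FH\|_F^2$.

The number of entries of $FH$ is $\lesssim1$, and each has modulus at most one. It therefore suffices to fix a row $f$ of $F$ and an index $i$, and to prove that
$$\mathbb E\,|(fH_L(z_i))_t|\lesssim\gamma\quad\text{for every }t, \tag{10}$$
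where $z_i=\tilde z_i^{[n,n+T_0-1]}$.

**Step 1: a polynomial identity.** Split $f=[f_0\ \cdots\ f_{L-1}]$ into blocks of length $d$, and put
$$f(s)=\sum_kf_ks^{L-1-k},\qquad W(s)=Z(s)\alpha,\qquad a(s)=f(s)Z(s)e_i .$$
Let $b=n+L-1\ge1$, and call the exponents $b,\dots,n+T_0-1$ the *window*. The window coefficients of $a$ are the entries in (10). Those of $fW$ are the entries of $fH(\alpha)$. Thus
$$f(s)W(s)=h_0(s)+\chi(s)+s^{n+T_0}h_1(s),$$
where $\deg h_0,\deg h_1\le b-1$, and $\chi$ is supported in the window with coefficients of modulus at most $\varepsilon$.

Let $\partial_j=\partial/\partial\alpha_{ij}$. For a row vector $h$ depending on $\alpha$, let $\mathcal Dh$ have rows $h,\partial_1h,\dots,\partial_{2m}h$. The product rule gives
$$\mathcal D(fW)=(\mathcal Df)W+aJ. \tag{11}$$
Define $K(s,y)=\mathcal D\big(h_0(s)+yh_1(s)\big)$. Since $\operatorname{rank}W(s)\le m$,
$$\sigma_{m+1}\big(K(s,s^{n+T_0})-a(s)J\big)\le\|\mathcal D\chi(s)\|. \tag{12}$$

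**Step 2: derivative estimates.** Let $\psi$ be a fixed complex linear combination of the coefficients of $f$ and $fW$. As functions of a single weight, its real and imaginary parts are rational, have no real poles, and have numerator and denominator of degree at most $2dL$.

A nonconstant function of this kind takes each value at most $2dL$ times, and the Gaussian density is at most one. Conditioning on the other weights and changing variables therefore gives, for every $\delta>0$,
$$\mathbb E|\partial_j\psi|\le8dL\sup_\alpha|\psi|,\qquad \mathbb E\frac{\delta^2|\partial_j\psi|}{(|\psi|+\delta)^2}\le8dL\,\delta. \tag{13}$$
The second bound uses $\int_{\mathbb R}\delta^2(|t|+\delta)^{-2}dt=2\delta$.

In particular, $\mathbb E|\mathcal Df|_1\lesssim1$ and $\mathbb E|\mathcal D\chi|_1\lesssim\varepsilon$. Also $\mathbb E|W|_1\lesssim1$. Hence the event
$$\Omega=\{|\mathcal Df|_1\le1/\gamma,\ \ |W|_1\le1/\gamma,\ \ |\mathcal D\chi|_1\le\varepsilon/\gamma\}$$
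satisfies $\mathbb P(\Omega^c)\lesssim\gamma$. Write $\mathbb E_\Omega X=\mathbb E[\mathbf 1_\Omega X]$.

By (11) and $|a|_1\lesssim1$, there is a deterministic $\Lambda$ with $\gamma^{-2}\le\Lambda\lesssim\gamma^{-2}$ such that $\|K(s,y)\|\le\Lambda$ on $\Omega$ whenever $|s|=|y|=1$.

**Step 3: passing to two variables.** On $\Omega$, (12) and Lemma 2 give
$$|\Phi(K(s,s^{n+T_0}))|\le C\Lambda^\nu\varepsilon\qquad(|s|=1).$$
The polynomial $\Phi(K(s,y))$ has degree at most $\nu$ in $y$ and at most $\nu(b-1)<T_0$ in $s$. The substitution $y=s^{n+T_0}$ therefore sends distinct monomials to distinct monomials. Each coefficient of $\Phi(K(s,y))$ is thus at most $C\Lambda^\nu\varepsilon$ in norm, and
$$|\Phi(K(s,y))|\le CT_0\Lambda^\nu\varepsilon\qquad(|s|=|y|=1). \tag{14}$$

Consider the following *slices* $K_1$, each with a nominal degree $k$:

- $K_1(\xi)=K(s,\xi)$ for a fixed $|s|=1$, with $k=1$;
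- $K_1(\xi)=K(\xi,\pm1)$, with $k=b-1$.

The *reversal* of a slice is the polynomial $\xi^kK_1(1/\xi)$. On the unit circle, slices and reversals are unimodular multiples of values of $K$ on the torus.

Put $\delta=C_0T_0\Lambda\gamma^8$, with $C_0\ge1$ sufficiently large. By (14), the maximum principle and Lemma 2, on $\Omega$ every slice and reversal satisfies $\|\cdot\|\le\Lambda$ and $\Delta\le\delta$ throughout the closed unit disc. Moreover,
$$\varepsilon/\gamma\le\gamma^6\le\delta\lesssim\gamma^6,\qquad \Lambda/\delta\le\gamma^{-8}.$$

**Step 4: averaging the residual.** At a fixed point of the closed disc, a slice or reversal has the form $\mathcal Dh$, where the entries $h^{(l)}$ of $h$ are fixed linear combinations of the coefficients of $fW$. Its row $0$ is $h$. On $\Omega$,
$$R(\mathcal Dh)^2\le2\delta^2+2\Lambda\delta^2\,\frac{|h|+\sum_{j,l}|\partial_jh^{(l)}|}{(|h|+\delta)^2}.$$
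Since $|h|\ge|h^{(l)}|$, (13) implies
$$\mathbb E_\Omega R(\mathcal Dh)^2\lesssim\delta^2+\Lambda\delta\lesssim\gamma^4. \tag{15}$$

Apply Lemma 4 with $D=T_0$. The integral of $|\xi-\omega|^{-2}$ over its domain is at most $2\pi\log(2/\rho)\le C\gamma^{-2}$. Jensen's inequality, Fubini's theorem and (15) give
$$\mathbb E_\Omega|\varphi_-(\omega)|\lesssim\gamma$$
for every slice or reversal and every fixed $|\omega|=1$.

Let $\varphi=\mu\circ K_1$ for a slice. By Lemma 3, part 2), its reversal produces the function $\xi^k\varphi(1/\xi)$ on the circle. The negative frequencies of this function correspond to the frequencies of $\varphi$ above $k$. If $\varphi_{[0,k]}$ denotes the part of $\varphi$ with frequencies $0,\dots,k$, it follows that
$$\mathbb E_\Omega|\varphi(\omega)-\varphi_{[0,k]}(\omega)|\lesssim\gamma\qquad(|\omega|=1). \tag{16}$$

**Step 5: the window coefficients.** Let $\pi_\pm(s)$ be the part of $\mu(K(s,\pm1))$ with frequencies $0,\dots,b-1$. An affine function of $y$ is determined by its values at $\pm1$. Apply (16) to the slice $K(s,\cdot)$ at the points $y,1,-1$, and to the slices $K(\cdot,\pm1)$ at the point $s$. For fixed $|s|=|y|=1$, this gives
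$$\mathbb E_\Omega\Big|\mu(K(s,y))-\frac{1+y}2\,\pi_+(s)-\frac{1-y}2\,\pi_-(s)\Big|\lesssim\gamma .$$

Now take $y=s^{n+T_0}$. By (12), Lemma 3 and (15),
$$\mathbb E_\Omega|a(s)-\mu(K(s,s^{n+T_0}))|\lesssim\gamma^2 .$$
Consequently $\mathbb E_\Omega|a(s)-\tilde a(s)|\lesssim\gamma$, uniformly for $|s|=1$, where
$$\tilde a=\frac{\pi_++\pi_-}2+s^{n+T_0}\,\frac{\pi_+-\pi_-}2 .$$

The polynomial $\tilde a$ has no monomial in the window. Integrating over the circle gives $\mathbb E_\Omega|a_t|\lesssim\gamma$ for every window coefficient $a_t$ of $a$. Since $|a_t|\le1$ and $\mathbb P(\Omega^c)\lesssim\gamma$, (10) follows. ∎
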